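# A Short Proof of the Space Bounds for MAXCUT and COLORING Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Klein and Lu showed that, in exact arithmetic, the semidefinite relaxation of MAXCUT for a graph with $n$ nodes and $m$ positively weighted edges can be solved to any relative error $\epsilon$ in space $O(m+n^{1.5})$ and time $O(\epsilon^{-2}n^4\log^3(n/\epsilon))$. We give a short, self-contained proof in their model, which allows random real numbers and exact diagonalization of small matrices. The space and rank bounds are the same, and the time is $O(\epsilon^{-2}n^4)$. Every iterate is feasible, progress follows from a single inequality, and one three-term recurrence both finds the next step and reduces the rank.

In the same model we deduce that the relaxation of COLORING can be solved to additive error $\epsilon$ in space $O(m+\epsilon^{-2}n^{1.5}\log n)$, and that a maximum clique of a perfect graph can be found in polynomial time and space $O(m+n)$.

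## 1 Introduction

A semidefinite program optimizes a linear function over the positive semidefinite matrices that satisfy given linear constraints. The MAXCUT algorithm of Goemans and Williamson [5], the COLORING algorithm of Karger, Motwani, and Sudan [9], and the clique algorithm for perfect graphs of Grötschel, Lovász, and Schrijver [6] all solve such programs. The variable is an $n\times n$ matrix, which can be far larger than the graph.

Barvinok [2] and Pataki [16] proved rank bounds which imply that MAXCUT's relaxation has an optimal solution of rank $O(\sqrt n)$. Klein and Lu [11] showed that a near-optimal solution of this rank can be computed within the $O(n^{1.5})$ space needed to store its factor, however small the error. Their proof takes an initial solution and a direction-finding routine from their earlier paper [10], and the analysis of an exponential potential from Plotkin, Shmoys, and Tardos [18]. After each update it refactors the matrix, approximately solves a linear system padded with random equations, and diagonalizes two matrices simultaneously. A duality argument then bounds the effect of the solver's error on the potential.

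Later low-memory methods give different guarantees. Several use the factorization $X=VV^T$ of Burer and Monteiro [3] with a fixed number of columns. Mei, Misiakiewicz, Montanari, and Oliveira [14] reach error $\epsilon$ with about $1/\epsilon$ columns, which exceeds the above space bound when $\epsilon\ll n^{-1/2}$. With $O(\sqrt n)$ columns, polynomial time is known for randomly perturbed instances [4], but some cost matrices have spurious local optima [15]. Frank–Wolfe methods [17, 20, 22] can run in less memory by keeping a sketch of the solution, or random samples from it, in place of its factor. Their analyses combine a convergence theorem for convex optimization with probabilistic error bounds for an eigenvector routine.

In this paper we prove the MAXCUT theorem of Klein and Lu from elementary linear algebra. We keep their plan of following each rank-one update by a rank reduction. The update, however, preserves the unit diagonal and increases the objective itself, so it needs no potential function, no phases of decreasing error, and no special starting point. It also needs no eigenvector: any nonzero $u$ with $u^THu\le0$, for an explicit matrix $H$, will do. Rank reduction asks the same question about another operator, and a short recurrence answers both questions exactly. There are therefore no solver errors to analyze.

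## 2 Overview

We use the exact-arithmetic model of [11]. A real number occupies one unit of space. An arithmetic operation, comparison, square root, or Gaussian sample takes unit time. A symmetric $r\times r$ matrix can be diagonalized in time $O(r^3)$ and space $O(r^2)$, as is assumed in Step 2(b) of [11, §7]. We make no claim about bit complexity.

Let $G$ be a simple graph with $n$ nodes and $m\ge1$ edges, and let $0<\epsilon<1$. Write $A\bullet B=\sum_{i,j}A_{ij}B_{ij}$. Call an $n\times n$ matrix $X$ *feasible* if it is positive semidefinite and has unit diagonal. Equivalently, $X=VV^T$ for a matrix $V$ whose rows are unit vectors.

### 2.1 MAXCUT

Give the edges positive weights $w_{ij}$. The Laplacian $L$ is the symmetric matrix with $x^TLx=\sum_{ij\in E(G)}w_{ij}(x_i-x_j)^2$. MAXCUT's relaxation is
$$\mathrm{opt}=\max\{L\bullet X: X\text{ feasible}\}.$$
The main theorem is the following.

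**Theorem 1** *With probability one, in time $O(\epsilon^{-2}n^4)$ and space $O(n^{1.5})$ beyond the $O(m)$ for the input, one can compute an $n\times d$ matrix $V$ with unit rows such that*
$$d(d+1)\le2n+2\qquad\text{and}\qquad L\bullet VV^T\ge(1-\epsilon)\,\mathrm{opt}.$$

Each iteration appends a column to $V$ and shrinks the old rows to make room for it. Journée, Bach, Absil, and Sepulchre [8] append a column along a negative eigenvector of the dual slack matrix in order to leave a local optimum. Tang and Toh [21] analyze a general rank-adaptive method, and ascent by curvature steps alone appears in [14]. Our contribution is the shifted slack matrix (3) and its matching step length. They yield a fixed gain at every feasible point that fails the stopping test, so no local optimization is required.

### 2.2 COLORING

Let $\lambda(X)$ be the maximum of $X_{ij}$ over the edges $ij$. COLORING's relaxation is $\lambda^*=\min\{\lambda(X):X\text{ feasible}\}$.

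**Theorem 2** *A feasible $X$ with $\lambda(X)\le\lambda^*+\epsilon$ can be computed in time polynomial in $n$ and $1/\epsilon$, in either of the following forms:*

1. *with probability one, as a stored factor with $O(\epsilon^{-2}\sqrt n\log n)$ columns, in space $O(m+\epsilon^{-2}n^{1.5}\log n)$;*
2. *deterministically, one entry at a time, in space $O(m+n)$.*

The error here is additive. For a $k$-colorable graph, replacing $\epsilon$ by $\epsilon/k$ gives relative error $\epsilon$. With $k$ fixed, the first form then meets the bounds of [11, §10]. With $k$ growing, its number of columns gains a factor $k^2$, while the space of the second form is unchanged. The rank bound in [11] displays no dependence on $k$, but under relative error some dependence is necessary: for the complete graph the $n$ vectors must have pairwise negative inner products, which forces rank at least $n-1$.

### 2.3 MAXCLIQUE

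Finding a clique requires only the value of COLORING's relaxation, so the second form suffices.

**Theorem 3** *In exact arithmetic, a maximum clique of a perfect graph can be found deterministically in polynomial time and space $O(m+n)$.*

The bound in [11, §11] is $O(m+k^2n^{1.5}\log(nk))$ for a $k$-colorable perfect graph.

### 2.4 Outline

Section 3 fixes notation. Section 4 gives the recurrence, and Section 5 applies it to rank reduction. Sections 6 and 7 present the algorithm and finish the proof of Theorem 1. Sections 8 and 9 prove Theorems 2 and 3.

## 3 Preliminaries

Vectors are columns, and $v_i^T$ denotes the $i$th row of $V$. We write $H\succeq0$ and $H\succ0$ for positive semidefinite and positive definite. Recall that $A\bullet B\ge0$ whenever $A,B\succeq0$, and that $L\succeq0$.

Scale the weights so that $\operatorname{tr}L=1$. For a feasible $X$, define
$$y_i=\sum_jL_{ij}X_{ij}.$$
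Since $X_{ii}=1$, $|X_{ij}|\le1$, and $\sum_{j\ne i}|L_{ij}|\le L_{ii}$, we have $0\le y_i\le2L_{ii}$. The identity matrix is feasible and has value $1$. Hence
$$y_i\ge0,\qquad \sum_iy_i=L\bullet X,\qquad 1\le\mathrm{opt}\le2.\tag{1}$$

## 4 Testing positive definiteness in linear space

The next procedure is the recurrence behind the Lanczos and conjugate gradient methods [12, 7]. The use of such methods with a random start to detect nonpositive curvature is known; see [19, Appendix B] and [13, Remark 5].

**Lemma 1** *Let $H$ be a symmetric operator on $\mathbb R^N$. There is a procedure* Test$(H)$ *that either returns a vector $p\ne0$ with $p^THp\le0$ or reports that $H\succ0$, and is correct with probability one. It applies $H$ to $O(N)$ vectors, and otherwise uses time $O(N^2)$ and space $O(N)$. It can be made deterministic at the cost of a factor $N$ in time.*

**Proof** Write $\langle x,z\rangle=x^THz$, and let $p_1$ be a standard Gaussian vector. For $j=1,2,\ldots$ proceed as follows. If $p_j=0$, report $H\succ0$. Otherwise, if $\langle p_j,p_j\rangle\le0$, return $p_j$. Otherwise take the Gram–Schmidt step
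$$p_{j+1}=Hp_j-\sum_{i\le j}\frac{\langle Hp_j,p_i\rangle}{\langle p_i,p_i\rangle}\,p_i.\tag{2}$$
The vectors that pass both tests are pairwise orthogonal for $\langle\cdot,\cdot\rangle$ and satisfy $\langle p_i,p_i\rangle>0$. So they are linearly independent, and the form is positive definite on their span. In particular there are at most $N$ of them.

By (2), $Hp_i$ lies in the span of $p_1,\ldots,p_{i+1}$. Thus $\langle Hp_j,p_i\rangle=\langle p_j,Hp_i\rangle=0$ for $i\le j-2$. Only the last two terms of the sum survive, and only the last two vectors need be kept. This gives the time and space bounds.

Suppose the procedure stops with $p_j=0$. Then $H$ maps the span of $p_1,\ldots,p_{j-1}$ into itself and is positive definite there. Hence $p_1$ lies in the span $P$ of the eigenvectors of $H$ with positive eigenvalues. Unless $H\succ0$, the subspace $P$ is proper, and $p_1\in P$ has probability zero.

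A proper subspace also misses some coordinate vector. Trying each coordinate vector as $p_1$ therefore gives a deterministic test. $\square$

## 5 The rank-reduction step

Let $r$ be the least integer with $r(r+1)/2>n+1$. Then $r=O(\sqrt n)$. The dimension count below is that of Barvinok and Pataki [2, 16], and the idea of solving its linear system without storing it is from [11].

**Lemma 2** *Given an $n\times r$ matrix $V$ with unit rows, one can compute with probability one an $n\times(r-1)$ matrix $W$ with unit rows such that $L\bullet WW^T=L\bullet VV^T$, in time $O(n^3)$ and space $O(n^{1.5})$.*

**Proof** Let $A_0=V^TLV$, and let $A_i=v_iv_i^T$ for $1\le i\le n$. On the space of symmetric $r\times r$ matrices, with inner product $\bullet$, consider the symmetric operator
$$\mathcal H(S)=\sum_{i=0}^n(A_i\bullet S)\,A_i.$$
Its rank is at most $n+1$, which is less than the dimension $r(r+1)/2$. So it is not positive definite, and Test$(\mathcal H)$ returns a matrix $S\ne0$ with
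$$\sum_{i=0}^n(A_i\bullet S)^2=S\bullet\mathcal H(S)\le0.$$
Every term vanishes. That is, $L\bullet VSV^T=0$ and $VSV^T$ has zero diagonal.

Diagonalize $S$ and divide it by an eigenvalue of largest absolute value. Now $I-S$ is positive semidefinite and singular, so the diagonalization gives $I-S=RR^T$ with $R$ of size $r\times(r-1)$. Take $W=VR$. Then $WW^T=VV^T-VSV^T$ has the required diagonal and value.

Forming $A_0$ takes time $O(mr+nr^2)=O(n^{2.5})$. The other $A_i$ are formed one at a time when needed, so one application of $\mathcal H$ takes time $O(nr^2)=O(n^2)$. Test makes $O(r^2)=O(n)$ applications, and these dominate the time. Only a constant number of $n\times r$ and $r\times r$ matrices are stored. $\square$

## 6 The algorithm for VECTOR MAXCUT

Let $\delta=\epsilon/2$. Start with $V$ equal to a single column of ones, and repeat the following steps. The matrix $X=VV^T$ is never stored.

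1. Compute $y_1,\ldots,y_n$ for $X$, and call Test$(H)$ on
$$H=(1+\delta)\operatorname{Diag}(y)+\frac\delta nI-L.\tag{3}$$
2. If it reports $H\succ0$, return $V$. Otherwise let $u$ be the returned vector, scaled so that $\max_iu_i^2=\delta$.
3. Replace each row $v_i^T$ by $\bigl(\sqrt{1-u_i^2}\;v_i^T,\ u_i\bigr)$.
4. If $V$ now has $r$ columns, replace it by the matrix $W$ of Lemma 2.

The rows remain unit vectors, so $X$ is always feasible. The next two lemmas treat the two outcomes of the test.

**Lemma 3** *If $H\succ0$, then $L\bullet X\ge(1-\epsilon)\,\mathrm{opt}$.*

**Proof** Let $X^*$ be optimal. It has unit diagonal, so (1) gives
$$0\le H\bullet X^*=(1+\delta)\,L\bullet X+\delta-\mathrm{opt}\le L\bullet X-(1-2\delta)\,\mathrm{opt},$$
where the last step uses $L\bullet X\le\mathrm{opt}$ and $1\le\mathrm{opt}$. $\square$

**Lemma 4** *Step 3 increases $L\bullet X$ by at least $\delta^2/n$.*

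**Proof** Write $\sqrt{1-u_i^2}=1-a_i$. Then $0\le a_i\le u_i^2\le\delta$, and squaring gives
$$2a_i=u_i^2+a_i^2\le(1+\delta)u_i^2.$$
The new matrix has entries
$$X'_{ij}=(1-a_i)(1-a_j)X_{ij}+u_iu_j.\tag{4}$$
Let $D=\operatorname{Diag}(a)$. Since $L\bullet DXD\ge0$, $y_i\ge0$, and $u^THu\le0$,
$$\begin{aligned}
L\bullet X'-L\bullet X&=u^TLu-2\sum_ia_iy_i+L\bullet DXD\\
&\ge u^TLu-(1+\delta)\sum_iy_iu_i^2\\
&=\frac\delta n\sum_iu_i^2-u^THu\;\ge\;\frac{\delta^2}n.\qquad\square
\end{aligned}$$

## 7 Overall complexity

**Proof of Theorem 1** By (1), the value $L\bullet X$ stays in $[0,2]$. Step 3 raises it by at least $\delta^2/n$, and Step 4 preserves it. So the algorithm stops after at most $8n/\epsilon^2$ updates. Each call to Test uses a fresh random vector, and with probability one all calls are correct. The output has the required value by Lemma 3. It has $d\le r-1$ columns, so $d(d+1)\le2n+2$ by the choice of $r$.

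Computing $y$ takes time $O((m+n)r)$. Applying $H$ takes time $O(m+n)$, so the test in Step 1 takes time $O(n(m+n))$. Together with Lemma 2, this bounds each iteration by time $O(n^3)$ and space $O(n^{1.5})$ beyond the input. $\square$

Klein and Lu write the program as minimizing $\lambda$ subject to $X_{ii}\le\lambda$, $L\bullet X=1$, and $X\succeq0$. Raising diagonal entries cannot decrease $L\bullet X$, so that minimum is $1/\mathrm{opt}$. Our solution, divided by its value, attains it within a factor $1/(1-\epsilon)$. They also perturb the Laplacian. We need no perturbation, although the proof applies unchanged if nonnegative numbers are added to the diagonal of $L$.

The applications use one more observation. As in [20, 22], it is enough to keep the linear measurements of $X$ that determine the next step.

**Lemma 5** *There is a feasible $X$ with $L\bullet X\ge(1-\epsilon)\,\mathrm{opt}$, depending only on $L$ and $\epsilon$, with the following property. Its entries on the edges, together with any one further entry, can be computed deterministically in space $O(m+n)$ and time polynomial in $n$ and $1/\epsilon$.*

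**Proof** Use the deterministic Test and omit Step 4. The bounds on the error and on the number of updates are unaffected. The matrix $H$ depends only on the entries of $X$ on the edges, and (4) updates each entry separately. So we may store the desired entries in place of $V$. $\square$

## 8 The algorithm for VECTOR COLORING

Following [10, 11], we average solutions of reweighted MAXCUT relaxations. The analysis is the standard one for multiplicative weights [1].

**Proof of Theorem 2** Let $\eta=\epsilon/3$ and $T=\lceil\eta^{-2}\ln(2m)\rceil$. For an edge $e=ij$, write $X_e=X_{ij}$. Start with all weights $w_e=1$. For $t=1,\ldots,T$, solve MAXCUT's relaxation with the current weights to relative error $\eta/2$, obtaining $X^{(t)}$. Then multiply each $w_e$ by $1+\eta X_e^{(t)}$, which keeps it positive. The output is the feasible matrix $\bar X=\frac1T\sum_tX^{(t)}$.

Let $\Phi=\sum_ew_e$. With the scaling of Section 3, every feasible $X$ has $L\bullet X=1-\sum_ew_eX_e/\Phi$. Hence $1-\lambda^*\le\mathrm{opt}\le2$, and so $L\bullet X^{(t)}\ge1-\lambda^*-\eta$. Equivalently,
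$$\sum_ew_eX_e^{(t)}\le(\lambda^*+\eta)\,\Phi.$$
Each round therefore multiplies $\Phi$ by at most $1+\eta(\lambda^*+\eta)\le\exp(\eta(\lambda^*+\eta))$. Since $1+x\ge\exp(x-x^2)$ for $|x|\le1/2$, the final weight of every edge satisfies
$$\exp(\eta T\bar X_e-\eta^2T)\le w_e\le m\exp(\eta T(\lambda^*+\eta)).$$
Taking logarithms gives $\bar X_e\le\lambda^*+2\eta+(\ln m)/(\eta T)\le\lambda^*+\epsilon$.

For the first form, obtain $X^{(t)}=V_tV_t^T$ from Theorem 1 and store the factor $T^{-1/2}[V_1\ \cdots\ V_T]$ of $\bar X$. It has $O(T\sqrt n)$ columns.

For the second form, use Lemma 5 in each round. Keep only the weights and the running sums of the entries being tracked. One run yields $\lambda(\bar X)$ and any chosen entry of $\bar X$. The computation is deterministic, so repeated runs give entries of the same matrix. $\square$

If $G$ is $k$-colorable, assign to the color classes the $k$ vertices of a regular simplex inscribed in the unit sphere. This shows that $\lambda^*\le-1/(k-1)$, as observed in [9], and justifies the conversion to relative error in §2.2.

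## 9 The algorithm for MAXCLIQUE on perfect graphs

We follow the reduction used in [6, 11].

**Proof of Theorem 3** Let $\omega\ge2$ be the clique number of a perfect graph with at least one edge. The graph is $\omega$-colorable, so $\lambda^*\le-1/(\omega-1)$. Conversely, summing the entries of a feasible $X$ over a maximum clique gives $0\le\omega+\omega(\omega-1)\lambda(X)$. Hence $\lambda^*=-1/(\omega-1)$, as in [9].

The numbers $-1/(j-1)$ for $2\le j\le n$ are more than $n^{-2}$ apart. The second form of Theorem 2 with $\epsilon=n^{-2}$ therefore determines $\omega$ in polynomial time and space $O(m+n)$. This applies to every induced subgraph with an edge, since induced subgraphs are perfect. Edgeless subgraphs need no computation.

Now visit the nodes in turn, deleting a node whenever its deletion leaves the clique number unchanged. A node that is kept belongs to every maximum clique of the graph at that moment, and hence to every maximum clique of the final graph. The remaining nodes therefore form a clique of size $\omega$. $\square$
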